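\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\ba}{\mathbf a}
\newcommand{\bi}{\mathbf i}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Nonparametric estimation of a separable covariance function\\
from one realization at scattered sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
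A stationary Gaussian field is observed once, without noise, at $n$ independent
uniform sites of $[0,1]^d$, $d\ge2$. Its covariance is a product of $d$ unknown
one-dimensional factors, whose spectral densities are only assumed to be
comparable to $(1+|\omega|)^{-2\nu-1}$ for a common $\nu>1/4$. We show that the
whole covariance function can be estimated, although the domain is fixed. The
minimax rate is $\sqrt{\log n/n}$ for the correlation functions, uniformly on
compact subsets of $(-1,1)$, and $\log n/\sqrt n$ for the variance. Both rates
are attained by explicit estimators based on quadratic variations, which use
only an upper bound on $\nu$. Suppose in addition that $\nu$ is known and that
each spectral density is a power up to a relative remainder
$O(|\omega|^{-\gamma})$. Then the variogram scale parameters along the axes have
minimax rate $\sqrt{\log n/n}$ for $\gamma>1/2$. The variance reaches this rate
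exactly when $\gamma\ge1$ for $d=2$, and exactly when $\gamma>1/2$ for $d\ge3$.
\end{abstract}

\section{Introduction}

\paragraph{General context and state of the art}
Kriging needs a covariance function, and this function must usually be learned
from a single realization on a bounded domain. In dimension one, and for
standard isotropic models, such data identify only part of the behavior of the
covariance at the origin \cite{Stein,Zhang}. For fields whose spectral density
has a power-law expansion, Castruccio \cite{Cas1,Cas2} has recently described
this part and its efficient estimation. Separable (product) covariances fall
outside that theory. They are nevertheless the usual choice in computer
experiments \cite{SWMW}, where the sites are scattered in a cube and the factors
are taken from a parametric family.

\paragraph{Framework and motivation}
Aza\"is, Bachoc, Lagnoux and Nguyen \cite{ABLN} dispense with the parametric
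family in dimension one, where they estimate the scale parameter of the
variogram by quadratic variations. In their applications they also treat a
separable field on a planar grid. The rows and the columns give two scale
parameters $C_1$ and $C_2$. To pass from these to a covariance function, they
return to exponential factors and use the empirical variance, which is not
consistent on a fixed domain. Their procedure raises three questions. Can the
parametric form of the factors be dropped altogether? Can the variance be
recovered from quadratic variations? Can all this be done on scattered sites,
which have no rows and no columns?

\paragraph{State of the art on covariance estimation}
Classical nonparametric covariance estimators need a growing domain \cite{HP},
and moment estimators of the variogram are inconsistent on a fixed one
\cite{Lahiri}. That separable models behave differently was found by Ying
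\cite{Ying}. For exponential factors observed on a grid, he proved that the
maximum likelihood estimators of all parameters are consistent and
asymptotically normal. Van der Vaart \cite{vdV} proved their efficiency for
$d=2$. Loh \cite{Loh05} obtained consistency for Mat\'ern factors with
$\nu=3/2$, on a grid and for $d\ge3$. The infinitely smooth Gaussian kernel is
studied in \cite{QBL}. All these results are parametric.

\paragraph{State of the art on quadratic variations}
Generalized quadratic variations estimate the smoothness and the scale of a
process observed on a grid \cite{IL,ABLN}. They have been extended to irregular
designs through local contrasts \cite{Loh15,LSW}. Anderes \cite{Anderes} used
them to separate the variance from the range of an isotropic Mat\'ern field
when $d>4$. In these works the variations estimate finitely many terms of an
expansion at the origin. We know of no earlier nonparametric estimator of a
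separable covariance that is proved consistent from one realization at scattered
sites of a fixed domain.

\paragraph{Contributions of the paper}
We answer the three questions for independent uniform sites and stationary
factors with a common smoothness $\nu>1/4$. Throughout,
\[
r_n=\sqrt{\log n/n}.
\]
We obtain the following minimax rates. The exponent $\gamma$ measures the
remainder after the leading power of the spectral densities, when there is one
(Section \ref{ss:ass}).
\begin{center}
\begin{tabular}{lll}
\hline
Target & Further assumptions & Minimax rate\\
\hline
correlation functions & none & $r_n$\\
variance & none & $\log n/\sqrt n$\\
scale parameters $C_j$ & $\nu$ known; $\gamma>1/2$ & $r_n$\\
variance & $\nu$ known; $d=2$, $\gamma\ge1$ or $d\ge3$, $\gamma>1/2$ & $r_n$\\
variance & $\nu$ known; $d=2$, $\gamma<1$ or $d\ge3$, $\gamma\le1/2$
 & $\log n/\sqrt n$\\
\hline
\end{tabular}
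\end{center}
The lower bound $r_n$ already holds in a one-parameter submodel. So leaving the
factors unspecified costs nothing in the rate for the correlation functions.

The construction has two steps. First, quadratic variations on virtual
rectangular grids with about $n/\log^{d-1}n$ cells, of any aspect ratio, can be
estimated from the scattered data without bias, and with a variance of the same
order as if the grids had been observed. Second, separability makes the
logarithms of their expectations additive. An exact linear identity then
recovers the variance of the field from these fine grids alone.

\paragraph{Organization of the paper}
Section \ref{s:set} gives the assumptions and the test functions. Section
\ref{s:qv} defines the estimators and states the upper bounds. Section
\ref{s:opt} contains the lower bounds, and Section \ref{s:concl} concludes. The
proofs are in the Appendix.

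\section{General setting and assumptions}\label{s:set}

\subsection{Assumptions on the process}\label{ss:ass}

Let $d\ge2$ and let $X$ be a centered stationary Gaussian field with covariance
function $K$. We observe $(x_i,X(x_i))_{i\le n}$, where the $x_i$ are
independent, uniform on $[0,1]^d$ and independent of $X$. Put
$\jb\omega=\max(1,|\omega|)$ for $\omega\in\R$, and
$\jb\omega=\prod_j\jb{\omega_j}$ for $\omega\in\R^d$. Let $\nu>0$, $p=2\nu+1$,
$\Lambda\ge1$ and $\gamma>0$.

\begin{itemize}
\item[$(\mathcal H_0)$] $K(h)=\prod_{j=1}^dk_j(h_j)$, where
$k_j(t)=\frac1{2\pi}\int e^{i\omega t}f_j(\omega)\,d\omega$ and $f_j$ is even
and measurable.
\item[$(\mathcal H_1)$] $\Lambda^{-1}\le\jb\omega^pf_j(\omega)\le\Lambda$ for
all $j$ and $\omega$.
\item[$(\mathcal H_2)$] There are numbers $c_j$ such that
$\bigl||\omega|^pf_j(\omega)-c_j\bigr|\le\Lambda|\omega|^{-\gamma}$ for
$|\omega|>1$.
\end{itemize}

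Let $\K(\nu,\Lambda)$ be the class defined by $(\mathcal H_0)$ and
$(\mathcal H_1)$, and $\K_\gamma(\nu,\Lambda)$ the subclass where
$(\mathcal H_2)$ also holds. We work with the continuous version of $X$. The
factors are determined only up to scalars, so the quantities to estimate are
\[
\sigma^2=K(0),\qquad \rho_j=\frac{k_j}{k_j(0)},\qquad\text{and, under }
(\mathcal H_2),\quad C_j=c_j\prod_{l\ne j}k_l(0).
\]
If $2\nu=2D+s$ with $D\in\N$ and $0<s<2$, then
$C_j/(2\Gamma(s+1)\sin(\pi s/2))$ is the scale parameter, in the sense of
\cite{ABLN}, of the variogram of $X$ along the $j$th axis. Errors on $\rho_j$
are measured by
\[
\|g\|_*=\sup_{|h|<1}(1-|h|)\,|g(h)|.
\]

We fix an integer $M\ge p$. The constants in $\lesssim$ and $\asymp$ depend only
on $d,\nu,\Lambda,\gamma,M$, and $n$ is large. We say that $Z_n=O_P(a_n)$
uniformly over a class if
$\limsup_n\sup_K\PP_K(|Z_n|>ta_n)\to0$ as $t\to\infty$.

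\subsection{Examples of processes that satisfy the assumptions}

Mat\'ern factors with smoothness $\nu$ and arbitrary ranges satisfy the three
assumptions with $\gamma=2$. The exponential model is the case $\nu=1/2$. The
generalized exponential factors $\exp(-\theta_j|t|^s)$, $0<s<2$, satisfy them
with $\nu=s/2$ and $\gamma=s$. The factors may come from different families.
Assumption $(\mathcal H_1)$ survives multiplication of $f_j$ by any even
measurable function bounded away from $0$ and $\infty$. It requires no
regularity of $f_j$ and no expansion of the variogram at the origin.

\subsection{Dyadic test functions}

For $a\in\N=\{0,1,\dots\}$, let $\Pi_a$ be the orthogonal projection of
$L^2[0,1]$ onto the functions that are polynomials of degree less than $M$ on
each of the $2^a$ dyadic intervals. Put $\Delta_a=\Pi_a-\Pi_{a-1}$, with
$\Pi_{-1}=0$. Let $\psi$ be a function of unit norm in the range of $\Delta_1$,
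extended by zero. It is one of Alpert's wavelets \cite{Alpert} and has $M$
vanishing moments. The functions
\[
\psi_{a,i}(t)=2^{a/2}\psi(2^at-i),\qquad a\ge0,\quad0\le i<2^a,
\]
are orthonormal.

A \emph{shape} is a vector $\ba\in\N^d$, and $|\ba|=\sum_j|a_j|$. Put
$\psi_{\ba,\bi}=\bigotimes_j\psi_{a_j,i_j}$ and $X(u)=\int_{[0,1]^d}uX$. The
variable $X(\psi_{\ba,\bi})$ acts as a mixed difference of order $M$ on one cell
of a $2^{a_1}\times\dots\times2^{a_d}$ grid. With
$k_j[u]=\iint u(s)u(t)k_j(s-t)\,ds\,dt$ and $v_j(a)=k_j[\psi_{a,0}]$, its
variance is
\[
V(\ba)=\prod_{j=1}^dv_j(a_j).
\]

\begin{lemma}\label{l:test}
Under $(\mathcal H_0)$ and $(\mathcal H_1)$, we have $v_j(a)\asymp2^{-pa}$ and,
for all finite sums,
\begin{equation}\label{e:bessel}
k_j\Bigl[\sum_{a,i}\beta_{a,i}\psi_{a,i}\Bigr]\lesssim
\sum_{a,i}2^{-pa}\beta_{a,i}^2 .
\end{equation}
If $(\mathcal H_2)$ also holds, then
$|2^{pa}v_j(a)-c_jI_\psi|\lesssim2^{-(\gamma\wedge1)a}$, where
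$I_\psi=\frac1{2\pi}\int|\hat\psi(\omega)|^2|\omega|^{-p}d\omega$.
\end{lemma}

The next identity expresses the coarsest quantity $V(\mathbf 0)$ through
arbitrarily fine shapes. Let $\mathcal A_J=\{\ba\in\N^d:|\ba|=J\}$, and let
$\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis.

\begin{lemma}\label{l:comb}
For every $J\ge0$,
\begin{equation}\label{e:comb}
\log V(\mathbf 0)=\frac1{\#\mathcal A_J}\sum_{\ba\in\mathcal A_J}
\Bigl[\log V(\ba)-\sum_{j=1}^d\frac{J-a_j}{d-1}
\log\frac{V(\ba+\mathbf e_j)}{V(\ba)}\Bigr].
\end{equation}
\end{lemma}

\section{Quadratic variations from scattered sites}\label{s:qv}

\subsection{Definition}

Let $\Delta_\ba=\bigotimes_j\Delta_{a_j}$, and let $S_l(x,y)$ be the kernel of
Smolyak's projection $S_l=\sum_{|\ba|\le l}\Delta_\ba$ \cite{Smolyak}. Put
$n_l=2^{M+1}M^{2d}\,2^l(l+1)^{d-1}$, and let $J$ be the largest integer with
$n_0+\dots+n_J\le n/4$. Then $J\asymp\log n$, and we set
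\[
N=2^J\asymp n/\log^{d-1}n,\qquad \kappa=N^{-p}.
\]
Split the indices $1,\dots,n$ into two halves. In the first half, take disjoint
batches $I_0,\dots,I_J,I_*$ of sizes $n_0,\dots,n_J$ and
$n_*=\lfloor n/4\rfloor$. Starting from $\tilde X_{-1}=0$, define
\begin{equation}\label{e:pilot}
\tilde X_l(x)=\tilde X_{l-1}(x)+\frac1{n_l}\sum_{i\in I_l}
(X-\tilde X_{l-1})(x_i)\,S_l(x,x_i),\qquad0\le l\le J,
\end{equation}
and, for a bounded measurable function $u$,
\[
Y(u)=\int_{[0,1]^d}u\tilde X_J+\frac1{n_*}\sum_{i\in I_*}
u(x_i)\,(X-\tilde X_J)(x_i).
\]
The same construction on the second half gives $Y'(u)$. The \emph{quadratic
variation of shape} $\ba$ is
\[
\hat V(\ba)=2^{-|\ba|}\sum_\bi Y(\psi_{\ba,\bi})\,Y'(\psi_{\ba,\bi}).
\]

The recursion \eqref{e:pilot} and its analysis are those of the multilevel Monte
Carlo method of Wasilkowski and Wo\'zniakowski \cite{WW} and Krieg \cite{Krieg}.
The statistic $Y(u)$ is a classical control variate estimator. Sample splitting
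is a standard device for quadratic functionals, see for instance \cite{BR}.

\subsection{Main result on quadratic variations}

\begin{prop}[Moments]\label{p:transfer}
Assume $(\mathcal H_0)$ and $(\mathcal H_1)$. Let $(u_\alpha)$ be a finite family
of bounded real functions. Let $\lambda_X$ be the largest eigenvalue of the
covariance matrix of the $X(u_\alpha)$, and $\lambda_0$ that of the Gram matrix
of the $u_\alpha$ in $L^2$. For real weights $w_\alpha$, the statistic
$\hat Q=\sum_\alpha w_\alpha Y(u_\alpha)Y'(u_\alpha)$ satisfies
\[
\E[\hat Q\mid X]=\sum_\alpha w_\alpha X(u_\alpha)^2,\qquad
\Var\hat Q\lesssim(\lambda_X+\kappa\lambda_0)^2\sum_\alpha w_\alpha^2 .
\]
\end{prop}

For these statistics, sampling thus costs no more than a white noise of variance
$\kappa$. The absence of bias is essential. We use shapes with
$V(\ba)\asymp\kappa$, and the bias of the plain square $Y(\psi_{\ba,\bi})^2$ can
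be of that same order.

\subsection{Estimators of the covariance based on the quadratic variations}

Fix $j$. Let $\Psi_l$ be the set of the test functions $\psi_{\ba',\bi'}$, in
the $d-1$ variables other than the $j$th, with $|\ba'|=l$. For a function $u$ of
the $j$th variable, put
\[
\hat U_{j,l}(u)=\frac1{\#\Psi_l}\sum_{\varphi\in\Psi_l}
Y(u\otimes\varphi)\,Y'(u\otimes\varphi).
\]
Its expectation is $k_j[u]$ times a number that does not depend on $u$, and this
number cancels in a ratio. For $m\in\Z$, let $b(m)$ be the least $b\in\N$ with
$|m|\le2^b$, and let $l(m)=J-b(m)$. Define
\[
\hat\theta_j(h)=\frac12\sum_{m:\ l(m)\ge\sqrt J}
\frac{\hat U_{j,l(m)}(\cos\pi m\cdot)+\hat U_{j,l(m)}(\sin\pi m\cdot)}
{\hat U_{j,l(m)}(\psi)}\,\cos(\pi mh).
\]
This estimates $\theta_j(h)=(1-|h|)k_j(h)/v_j(0)$. Let $\log\hat V_0$ be the
right-hand side of \eqref{e:comb} with $\hat V$ in place of $V$. Our estimators
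are
\[
\hat\rho_j(h)=\frac{\hat\theta_j(h)}{(1-|h|)\,\hat\theta_j(0)},\qquad
\hat\sigma^2=\hat V_0\prod_{j=1}^d\hat\theta_j(0).
\]
An estimator is set to $0$ when it involves an undefined logarithm or quotient.
These estimators depend on neither $\nu$ nor $\Lambda$, apart from the
requirement $M\ge2\nu+1$.

\begin{theorem}[The whole covariance function]\label{t:main}
Let $d\ge2$ and $1/4<\nu\le(M-1)/2$. Uniformly over $\K(\nu,\Lambda)$,
\[
\max_{j\le d}\|\hat\rho_j-\rho_j\|_*=O_P\Bigl(\sqrt{\frac{\log n}n}\Bigr),
\qquad
\hat\sigma^2-\sigma^2=O_P\Bigl(\frac{\log n}{\sqrt n}\Bigr).
\]
\end{theorem}

Under $(\mathcal H_2)$, other linear combinations of the $\log\hat V(\ba)$ are
available. They are given in the proof of the next result.

\begin{theorem}[Scale parameters]\label{t:scale}
Let $d\ge2$, and let $\nu>1/4$ and $\gamma>1/2$ be known. There are estimators
with $\tilde C_j-C_j=O_P(r_n)$ uniformly over $\K_\gamma(\nu,\Lambda)$. If
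$d\ge3$, or if $d=2$ and $\gamma\ge1$, there is also an estimator with
$\tilde\sigma^2-\sigma^2=O_P(r_n)$ uniformly over this class.
\end{theorem}

\begin{rmk}
The function $\hat\rho_j$ need not be positive definite. Any valid correlation
function that minimizes the distance $\|\cdot\|_*$ to $\hat\rho_j$, up to $1/n$,
has the same rate by the triangle inequality.
\end{rmk}

\subsection{Adding a drift}

\begin{cor}\label{c:drift}
Theorems \ref{t:main} and \ref{t:scale} remain true, with the same estimators,
if the field has a fixed unknown mean that is the restriction to $[0,1]^d$ of a
function $g$ with $\int|\hat g(\omega)|^2\jb\omega^pd\omega<\infty$. This
includes every $C^\infty$ mean function.
\end{cor}

\section{Optimality of the estimation procedure}\label{s:opt}

\subsection{Distribution of the information among frequencies}

Let $f(\omega)=\prod_jf_j(\omega_j)$. Let $\Sigma$ be the covariance matrix of
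the observations given the sites, and let
$e_\omega=(e^{i\omega\cdot x_1},\dots,e^{i\omega\cdot x_n})^\top$. The measure
\[
\mu_n(d\omega)=(2\pi)^{-d}f(\omega)\,\E[e_\omega^*\Sigma^{-1}e_\omega]\,d\omega
\]
has total mass $n$. It bounds the information that the data carry on each part
of the spectrum.

\begin{prop}\label{p:info}
Let $\nu>0$ and $K\in\K(\nu,\Lambda)$.
\begin{itemize}
\item[(i)] If $K'$ has spectral density $(1+\delta)f$ with $|\delta|\le1/2$, the
Kullback--Leibler divergence between the laws of the data satisfies
$\mathrm{KL}(\PP_{K'}\|\PP_K)\le\frac12\int\delta^2d\mu_n$.
\item[(ii)] $\int\log^2(\jb\omega/N)\,\mu_n(d\omega)\lesssim n$.
\item[(iii)] $\mu_n\{|\omega_j|\le1\}\lesssim n/\log n$ for each $j$.
\end{itemize}
\end{prop}

By (ii), the information is concentrated near the hypersurface $\jb\omega=N$.
The factors can be tilted so that their product hardly changes there while the
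variance does. This is why $\sigma^2$ is harder to estimate than the $\rho_j$.

\subsection{Minimax lower bounds}

We call $a_n$ a \emph{lower rate} for a parameter, over a class and at a point
$K$ of this class, if there are $c>0$ and kernels $K_n$ in the class with the
following property. For large $n$, every estimator has an error of at least
$ca_n$ with probability at least $1/4$, under $K$ or under $K_n$.

\begin{theorem}\label{t:lower}
Let $d\ge2$, $\nu>0$, $\gamma>0$ and $1\le\Lambda_0<\Lambda$.
\begin{itemize}
\item[(i)] Over $\K(\nu,\Lambda)$, at every $K\in\K(\nu,\Lambda_0)$, $r_n$ is a
lower rate for $\rho_j$ in the norm $\|\cdot\|_*$, and $\log n/\sqrt n$ is a
lower rate for $\sigma^2$.
\item[(ii)] Over $\K_\gamma(\nu,\Lambda)$, at every
$K\in\K_\gamma(\nu,\Lambda_0)$, $r_n$ is a lower rate for $\rho_j$, for $C_j$
and for $\sigma^2$. If $d=2$ and $\gamma<1$, or if $d\ge3$ and $\gamma\le1/2$,
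then $\log n/\sqrt n$ is a lower rate for $\sigma^2$.
\end{itemize}
\end{theorem}

The choice $f_j=\jb\cdot^{-p}$ belongs to both classes with $\Lambda_0=1$. Hence
Theorems \ref{t:main}, \ref{t:scale} and \ref{t:lower} prove the table of the
introduction for all $\nu>1/4$ and $\Lambda>1$.

\subsection{Comparison with grids}

Suppose that the sites form a grid with $n^{1/d}$ nodes per axis. Then $\Sigma$
is a Kronecker product, and $\mu_n$ is a product of $d$ measures of mass
$n^{1/d}$. Each has a bounded density, by \eqref{e:density} below in dimension
one. Hence $\mu_n\{|\omega_j|\le1\}\lesssim n^{1-1/d}$. Proposition
\ref{p:info}(i) holds for any design, so the first part of the proof of Theorem
\ref{t:lower} gives the lower rate $n^{-(d-1)/(2d)}$ for $\rho_j$, $C_j$ and
$\sigma^2$. In the plane this is $n^{-1/4}$. Random sites therefore improve on
the grid by a power of $n$.

\section{Conclusion}\label{s:concl}

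For a separable stationary Gaussian field with a common smoothness $\nu>1/4$,
observed at uniform random sites, quadratic variations recover the whole
covariance function at the optimal rates and with no parametric model.

Our results concern rates only. The batch sizes $n_l$ were chosen to shorten the
proofs and are too large for practical use. The function $\tilde X_J$ enters the
proofs only through its linearity in the data and Lemma \ref{l:pilot}, so other
linear predictors with the same error can replace it. We have not treated limit
distributions, optimal constants, factors of unequal smoothness, or sites drawn
from an unknown distribution.

\appendix
\section{Proofs}

\subsection{Proof of the results of Section \ref{s:set}}

\begin{proof}[Proof of Lemma \ref{l:test}]
We have $k_j[u]=\frac1{2\pi}\int|\hat u|^2f_j$. Let
$u_a=\sum_i\beta_{a,i}\psi_{a,i}$ and $\beta_a^2=\sum_i\beta_{a,i}^2$. Because
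of its vanishing moments, $\psi$ is the $M$th derivative of a function supported
in $[0,1]$. So $u_a$ has norm $\beta_a$ and is the $M$th derivative of a
function of norm $\lesssim2^{-aM}\beta_a$. With
$w_a=1+(2^a/\jb\omega)^{2M}$, this gives
$\int|\hat u_a|^2w_a\lesssim\beta_a^2$. Since $2M>p$, we have
$\sum_a2^{pa}/w_a\lesssim\jb\omega^p$. By the Cauchy--Schwarz inequality,
\[
\jb\omega^{-p}\Bigl|\sum_a\hat u_a\Bigr|^2\lesssim\sum_a2^{-pa}w_a|\hat u_a|^2,
\]
and \eqref{e:bessel} follows by integration. In particular
$v_j(a)\lesssim2^{-pa}$.

Next, $v_j(a)=\frac1{2\pi}\int|\hat\psi(\omega)|^2f_j(2^a\omega)\,d\omega$ and
$\jb{2^a\omega}\le2^a\jb\omega$, which gives the lower bound. Under
$(\mathcal H_2)$ we have
$\bigl||\omega|^pf_j(\omega)-c_j\bigr|\lesssim|\omega|^{-(\gamma\wedge1)}$ for
all $\omega\neq0$. The last claim follows, because
$|\hat\psi(\omega)|\lesssim|\omega|^M$ makes
$\int|\hat\psi|^2|\omega|^{-p-(\gamma\wedge1)}$ finite.
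\end{proof}

\begin{proof}[Proof of Lemma \ref{l:comb}]
For $0\le t\le J$,
\[
\#\{\ba\in\mathcal A_J:a_j>t\}=\binom{J-t+d-2}{d-1}
=\frac{J-t}{d-1}\,\#\{\ba\in\mathcal A_J:a_j=t\}.
\]
Writing $\log v_j(a_j)-\log v_j(0)$ as a telescoping sum, we obtain
\[
\sum_{\ba\in\mathcal A_J}\log\frac{v_j(a_j)}{v_j(0)}
=\sum_{\ba\in\mathcal A_J}\frac{J-a_j}{d-1}\log\frac{v_j(a_j+1)}{v_j(a_j)}.
\]
The last ratio equals $V(\ba+\mathbf e_j)/V(\ba)$. It remains to sum over $j$.
\end{proof}

\subsection{Preliminary results}

\begin{lemma}\label{l:pilot}
Under $(\mathcal H_0)$ and $(\mathcal H_1)$,
$\sup_x\E(X-\tilde X_J)^2(x)\lesssim n\kappa$.
\end{lemma}

\begin{proof}
The $\Pi_a$ are local, are uniformly bounded on $L^\infty$, and reproduce
polynomials of degree less than $M$. By Taylor's formula,
$|\Delta_ae^{i\omega\cdot}|\lesssim\min(1,(2^{-a}\jb\omega)^M)$. The integral of
this bound against $\jb\omega^{-p}$ is $\lesssim2^{-2\nu a}$, since $M>2\nu$. By
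separability,
\[
|\Cov(\Delta_\ba X(x),\Delta_{\ba'}X(x))|\lesssim
\prod_j2^{-2\nu\max(a_j,a_j')}=2^{-\nu|\ba|}\,2^{-\nu|\ba'|}\,2^{-\nu|\ba-\ba'|}.
\]
We have $X(x)=\sum_\ba\Delta_\ba X(x)$ in mean square, and the last factor above
is summable in $\ba-\ba'$. Therefore
\[
\E(X-S_lX)^2(x)\lesssim\sum_{|\ba|>l}2^{-2\nu|\ba|}\lesssim2^{-2\nu l}(l+1)^{d-1}.
\]

The Legendre basis gives $\Delta_a(t,t)\le\Pi_a(t,t)\le M^22^a$. Hence
$\int S_l(x,y)^2dy=S_l(x,x)\le2^{-M}n_l$. The function $\tilde X_{l-1}$ lies in
the range of $S_l$. So, given $X$ and the earlier batches, $\tilde X_l(x)$ has
mean $S_lX(x)$ and variance at most
$n_l^{-1}\int(X-\tilde X_{l-1})^2(y)S_l(x,y)^2dy$. It follows that
$E_l=\sup_x\E(X-\tilde X_l)^2(x)$ satisfies
\[
E_l\le\sup_x\E(X-S_lX)^2(x)+2^{-M}E_{l-1},\qquad E_{-1}=\sigma^2 .
\]
As $M>2\nu$, we get $E_J\lesssim N^{-2\nu}J^{d-1}\asymp n\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:transfer}]
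Put $\xi(u)=Y(u)-X(u)$ and $\xi'(u)=Y'(u)-X(u)$. Given $X$, these two random
linear forms are independent, identically distributed and centered. Conditioning
first on $X$ and $\tilde X_J$ shows that
\begin{equation}\label{e:xi}
\E[\xi(u)^2\mid X]\le\frac1{n_*}\int u^2\mathcal E,\qquad
\mathcal E(x)=\E[(X-\tilde X_J)^2(x)\mid X].
\end{equation}
Given the sites, $(X-\tilde X_J)(x)$ is a centered Gaussian variable.
Minkowski's inequality and Lemma \ref{l:pilot} thus give
$(\E\,\mathcal E(x)^2)^{1/2}\le\sqrt3\,\E\,\mathcal E(x)\lesssim n\kappa$.

Let $Q=\sum w_\alpha X(u_\alpha)^2$, $Z=\sum w_\alpha X(u_\alpha)u_\alpha$ and
$B(x,y)=\sum w_\alpha u_\alpha(x)u_\alpha(y)$. Then
\[
\hat Q-Q=\xi(Z)+\xi'(Z)+\sum_\alpha w_\alpha\xi(u_\alpha)\xi'(u_\alpha),
\]
which is centered given $X$. Apply \eqref{e:xi} once to each of the first two
terms, and twice in succession to the third. Since $Z(x)$ is Gaussian, the
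Cauchy--Schwarz inequality yields
\begin{align*}
\E(\hat Q-Q)^2&\lesssim\frac1n\int\E[Z(x)^2\mathcal E(x)]\,dx
+\frac1{n^2}\iint B(x,y)^2\,\E[\mathcal E(x)\mathcal E(y)]\,dx\,dy\\
&\lesssim\kappa\,\E\|Z\|_2^2+\kappa^2\|B\|_2^2
\le(\kappa\lambda_X\lambda_0+\kappa^2\lambda_0^2)\sum_\alpha w_\alpha^2 .
\end{align*}
Finally, $Q$ is a Gaussian quadratic form and
$\Var Q\le2\lambda_X^2\sum w_\alpha^2$.
\end{proof}

\begin{lemma}\label{l:log}
Let $\beta=(\beta_\ba)$ be deterministic weights on
$\mathcal A_J\cup\mathcal A_{J+1}$. Uniformly over $\K(\nu,\Lambda)$, all the
corresponding $\hat V(\ba)$ are positive with probability tending to one, and
\[
\sum_\ba\beta_\ba\log\frac{\hat V(\ba)}{V(\ba)}
=O_P\bigl(N^{-1/2}\|\beta\|_2+N^{-1}\|\beta\|_1\bigr).
\]
\end{lemma}

\begin{proof}
Let $\epsilon_\ba=\hat V(\ba)/V(\ba)-1$. Consider all the $\psi_{\ba,\bi}$ with
$|\ba|\in\{J,J+1\}$. For this family $\lambda_0=1$. Its covariance matrix is a
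principal submatrix of a Kronecker product, so \eqref{e:bessel} gives
$\lambda_X\lesssim\kappa$. Since $V(\ba)\asymp\kappa$, Proposition
\ref{p:transfer} with the weights $\beta_\ba2^{-|\ba|}/V(\ba)$ gives
$\E(\sum\beta_\ba\epsilon_\ba)^2\lesssim\|\beta\|_2^2/N$. In particular
$\E\epsilon_\ba^2\lesssim1/N$. So $\max|\epsilon_\ba|\le1/2$ outside an event of
probability $\lesssim J^{d-1}/N$. We conclude with the inequality
$|\log(1+\epsilon)-\epsilon|\le\epsilon^2$ for $|\epsilon|\le1/2$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{t:main}]
\textbf{1) The factors.} We show that
\begin{equation}\label{e:theta}
\sup_{|h|\le1}|\hat\theta_j(h)-\theta_j(h)|=O_P(r_n).
\end{equation}
Let $p'=\min(p,2)$, so that $p'>3/2$. Put
\[
F_m=k_j[\cos\pi m\cdot]+k_j[\sin\pi m\cdot]
=\int_{-1}^1(1-|h|)k_j(h)\cos(\pi mh)\,dh .
\]
This is the convolution of $f_j$ with a Fej\'er kernel, evaluated at $\pi m$.
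Hence $F_m\lesssim\jb m^{-p'}$, and
$\theta_j(h)=\frac12\sum_m(F_m/v_j(0))\cos(\pi mh)$ on $[-1,1]$. The frequencies
omitted from $\hat\theta_j$ contribute
$\lesssim(N2^{-\sqrt J})^{1-p'}$. This is $o(r_n)$, because
$N2^{-\sqrt J}=n^{1-o(1)}$ and $p'-1>1/2$.

Let $l=J-b$ with $0\le b\le J$. As $J+1\le(l+1)(b+1)$, the number
$T_l=\#\Psi_l$ satisfies
\[
T_l\asymp2^l(l+1)^{d-2}\gtrsim2^{-b}(b+1)^{2-d}\,r_n^{-2}.
\]
We have $\E\hat U_{j,l}(u)=k_j[u]\,W_l$, where $W_l$ is an average of products
$\prod_{j'\ne j}v_{j'}(a_{j'})$, so that $W_l\asymp2^{-pl}$. Let $\|u\|_2\le1$.
The family $(u\otimes\varphi)_{\varphi\in\Psi_l}$ has $\lambda_0\le1$, and
$\lambda_X\lesssim k_j[u]2^{-pl}$ by \eqref{e:bessel}. Since
$\kappa=2^{-pl}2^{-pb}$, Proposition \ref{p:transfer} gives
\begin{equation}\label{e:U}
\E\bigl(\hat U_{j,l}(u)/W_l-k_j[u]\bigr)^2\lesssim(k_j[u]+2^{-pb})^2/T_l .
\end{equation}

Take first $u=\psi$, for which $k_j[u]=v_j(0)\asymp1$. Let $\Omega$ be the event
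that $\hat U_{j,l}(\psi)/W_l\ge v_j(0)/2$ for all $\sqrt J\le l\le J$. By
\eqref{e:U}, $\PP(\Omega^c)\lesssim2^{-\sqrt J}$. Let $\hat F_m$ be the ratio
that appears in the definition of $\hat\theta_j$. Apply \eqref{e:U} to $\psi$,
to $\cos\pi m\cdot$ and to $\sin\pi m\cdot$, with $b=b(m)$. As
$F_m\lesssim2^{-p'b}$, we get
\[
\E\bigl[\mathbf 1_\Omega\,|\hat F_m-F_m/v_j(0)|\bigr]\lesssim2^{-p'b}\,T_l^{-1/2}.
\]
At most $3\cdot2^b$ integers $m$ have $b(m)=b$. So the sum of these bounds is
\[
\lesssim r_n\sum_{b\ge0}2^{(3/2-p')b}(b+1)^{(d-2)/2}\lesssim r_n .
\]
This proves \eqref{e:theta}. Since $\theta_j(0)\asymp1$ and
$(1-|h|)\rho_j(h)=\theta_j(h)/\theta_j(0)$, the claim on $\hat\rho_j$ follows.

\textbf{2) The variance.} Formula \eqref{e:comb} involves $O(J^{d-1})$ shapes,
each with a total weight $O(J^{2-d})$. So $\|\beta\|_2^2\lesssim J^{3-d}$ and
$\|\beta\|_1\lesssim J$. By Lemma \ref{l:log} and $NJ^{d-1}\asymp n$,
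\[
\log\hat V_0-\log V(\mathbf 0)=O_P(J/\sqrt n).
\]
We conclude with \eqref{e:theta} and $\sigma^2=V(\mathbf 0)\prod_j\theta_j(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:scale}]
We may assume $\gamma\le1$. Put $g_j(a)=\log(2^{pa}v_j(a))$ and
$g_j(\infty)=\log(c_jI_\psi)$. By Lemma \ref{l:test},
$|g_j(a)-g_j(\infty)|\lesssim2^{-\gamma a}$. We have
\[
\sigma^2=e^{\sum_lg_l(0)}\prod_l\theta_l(0),\qquad
C_j=I_\psi^{-1}\,e^{g_j(\infty)+\sum_{l\ne j}g_l(0)}\prod_{l\ne j}\theta_l(0).
\]
By \eqref{e:theta}, it is enough to estimate the two exponents with error
$O_P(r_n)$. For $\ba\in\mathcal A_J$, the statistic
$\hat g(\ba)=\log(N^p\hat V(\ba))$ estimates $\sum_lg_l(a_l)$, with errors
controlled by Lemma \ref{l:log}.

\textbf{1) The case $d=2$.} Here $N^{-1/2}\asymp r_n$. The statistics
$\hat g(J,0)$ and $\hat g(0,J)$ estimate the exponents for $C_1$ and $C_2$ with
error $O_P(N^{-1/2}+N^{-\gamma})$. The statistic
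\[
\hat g(J,0)+\hat g(0,J)-\hat g(\lfloor J/2\rfloor,\lceil J/2\rceil)
\]
estimates $g_1(0)+g_2(0)$ with error $O_P(N^{-1/2}+N^{-\gamma/2})$. This is
$O_P(r_n)$ when $\gamma=1$.

\textbf{2) The case $d\ge3$.} Fix an integer $q$ with
$\gamma(q-1)/(q+1)>1/2$, and put $J'=\lfloor J/(q+1)\rfloor$. Fix $j$ and let
$\mathcal Z=\{\mathbf z\in\N^d:z_j=0,\ |\mathbf z|=J-qJ'\}$. Then
$\#\mathcal Z\asymp J^{d-2}$. Define
\[
\phi_l(t)=\frac1{\#\mathcal Z}\sum_{\mathbf z\in\mathcal Z}g_l(J't+z_l),
\qquad t=0,\dots,q,\quad l=1,\dots,d.
\]
Then $\phi_j(0)=g_j(0)$. By the choice of $q$, $\phi_l(t)=g_l(\infty)+o(r_n)$
for $t\in\{q-1,q\}$. Consider the following linear forms in
$\phi\in\R^{d(q+1)}$:
\begin{equation}\label{e:forms}
\sum_l\phi_l(t_l)\quad(\mathbf t\in\mathcal A_q),\qquad\qquad
\phi_1(q)-\phi_1(q-1).
\end{equation}
We estimate the last one by $0$. We estimate each of the others by the average
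of $\hat g(J'\mathbf t+\mathbf z)$ over $\mathbf z\in\mathcal Z$. By Lemma
\ref{l:log}, the errors are $O_P((NJ^{d-2})^{-1/2}+N^{-1})=O_P(r_n)$.

Suppose that all the forms \eqref{e:forms} vanish at some vector $\phi$. Let
$l\ne l'$ and $0\le t<q$. Compare the two points of $\mathcal A_q$ with
$(t_l,t_{l'})=(t+1,0)$ and $(t,1)$, a third coordinate being equal to $q-t-1$.
This gives $\phi_l(t+1)-\phi_l(t)=\phi_{l'}(1)-\phi_{l'}(0)$. So all the
increments of all the $\phi_l$ are equal, and the last form shows that they
vanish. The $\phi_l$ are thus constants with sum zero.

Consequently $\phi_j(0)-\phi_j(q)$ and $\sum_l\phi_l(q)$ are linear combinations
of the forms \eqref{e:forms}, with coefficients independent of $n$. This yields
estimators of $g_j(0)-g_j(\infty)$, for each $j$, and of $\sum_lg_l(\infty)$,
with error $O_P(r_n)$. Both exponents are sums of these quantities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:drift}]
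The mean belongs to the Cameron--Martin space of $X$, with squared norm at most
$A=(2\pi)^{-d}\Lambda^d\int|\hat g|^2\jb\omega^p$. By the Cauchy--Schwarz
inequality, an event of probability $\epsilon$ without drift has probability at
most $e^{A/2}\sqrt\epsilon$ with drift.
\end{proof}

\subsection{Proof of the results of Section \ref{s:opt}}

For $t\ge1$, the set $\{\jb\omega\le t\}\subset\R^d$ has volume and number of
integer points both $\asymp t\log^{d-1}(2t)$. Summing over dyadic values of $t$
gives
\begin{equation}\label{e:tail}
\int_{\jb\omega>t}\jb\omega^{-p}d\omega\lesssim t^{1-p}\log^{d-1}(2t).
\end{equation}

For $A\ge1$, let $\Gamma=\{m\in\Z^d:\jb m\le AN\}$, so that
$\#\Gamma\gtrsim An$. Let $\Phi(x)$ be the vector of the real orthonormal
trigonometric functions with frequencies in $2\pi\Gamma$, divided by
$\sqrt{\#\Gamma}$. Then $\|\Phi(x)\|=1$ and $\int\Phi\Phi^\top=I/\#\Gamma$. Put
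$\Phi_i=\Phi(x_i)$ and
\[
G_A=(\Phi_i^\top\Phi_{i'})_{i,i'\le n}
=\frac1{\#\Gamma}\sum_{m\in\Gamma}e_{2\pi m}e_{2\pi m}^* .
\]
Apply the Sobolev embedding $H^{1/4}\subset L^4$ on the circle in each variable,
together with Minkowski's inequality. This gives
$\|g\|_4^2\lesssim\sum_m\jb m^{1/2}|\hat g(m)|^2$ on the torus, a standard
inequality of hyperbolic cross approximation \cite{DTU}. Hence, uniformly in
$A\ge1$ and $\|v\|\le1$,
\begin{equation}\label{e:L4}
\int(v^\top\Phi(x))^4dx\lesssim\frac{AN}{(\#\Gamma)^2}\lesssim\frac1{n\log n}.
\end{equation}

\begin{lemma}\label{l:compare}
There is $c_0>0$ such that, for all distinct sites, all $\omega$ and all
$A\ge1$,
\begin{gather}
f(\omega)\,e_\omega^*\Sigma^{-1}e_\omega\lesssim1,\label{e:density}\\
\Sigma\succeq c_0A^{-2\nu}n\kappa\,G_A .\label{e:dom}
\end{gather}
\end{lemma}

\begin{proof}
For $\alpha\in\mathbb C^n$, put $\hat\alpha(\omega)=e_\omega^*\alpha$. Then
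$\alpha^*\Sigma\alpha=(2\pi)^{-d}\int|\hat\alpha|^2f$. Let $\zeta$ be smooth,
compactly supported and equal to $1$ on $[0,1]^d$. Then
$\hat\alpha=(2\pi)^{-d}\hat\alpha*\hat\zeta$. The Cauchy--Schwarz inequality and
$\jb{\omega'}\le2^d\jb\omega\jb{\omega-\omega'}$ give
\[
\jb\omega^{-p}|\hat\alpha(\omega)|^2\lesssim
\int|\hat\alpha(\omega')|^2f(\omega')\,
\jb{\omega-\omega'}^p|\hat\zeta(\omega-\omega')|\,d\omega'.
\]
Since $\hat\zeta$ decreases rapidly, the right-hand side is
$\lesssim\alpha^*\Sigma\alpha$, and so is its sum over $\omega\in2\pi\Z^d$. The
first fact is \eqref{e:density}. The second gives
$(AN)^{-p}\,\#\Gamma\;\alpha^*G_A\alpha\lesssim\alpha^*\Sigma\alpha$, hence
\eqref{e:dom}.
\end{proof}

We use the matrix Rosenthal inequality \cite[Section 7]{MJCFT}. For an integer
$k\ge3$ and independent positive semidefinite random matrices $Z_i$,
\begin{equation}\label{e:ros}
\E\tr\Bigl(\sum_iZ_i\Bigr)^k\le B_k\Bigl[\tr\Bigl(\sum_i\E Z_i\Bigr)^k
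+\sum_i\E\tr Z_i^k\Bigr],
\end{equation}
where $B_k$ depends only on $k$. The decoupling step in the next proof is the
one used for random subdictionaries \cite{Tropp}.

\begin{lemma}\label{l:small}
Let $\mathcal N_A$ be the number of eigenvalues of $G_A$ below $1/2$. Then
$\E\mathcal N_A\lesssim n/A$. If $\#\Gamma\ge n$, then for every integer
$k\ge3$, $\E\mathcal N_A\lesssim n(A^{-k}+1/\log n)$, with a constant that also
depends on $k$.
\end{lemma}

\begin{proof}
Write $G=G_A$ and $\lambda=n/\#\Gamma\lesssim1/A$. For all $k\ge1$ we have
$\mathcal N_A\le4^k\tr(G-I)^{2k}$. The first claim follows from
$\E\tr(G-I)^2=n(n-1)/\#\Gamma$.

The matrix $G-I$ has zero diagonal. It is therefore four times the average, over
all $T\subset\{1,\dots,n\}$, of the block $G_{T,T^c}$ completed by zeros. By
convexity of the Schatten norm $\|\cdot\|_{2k}$, it suffices to bound
$\E\|G_{T,T^c}\|_{2k}^{2k}$ for a fixed $T$. With
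$S=\sum_{i\notin T}\Phi_i\Phi_i^\top$,
\[
\|G_{T,T^c}\|_{2k}^{2k}
=\tr\Bigl(\sum_{i\in T}S^{1/2}\Phi_i\Phi_i^\top S^{1/2}\Bigr)^k .
\]
Applying \eqref{e:ros} conditionally on $S$, we find
\[
\E\|G_{T,T^c}\|_{2k}^{2k}\lesssim\lambda^k\,\E\tr S^k
+n\int\E\bigl(\Phi(x)^\top S\Phi(x)\bigr)^kdx .
\]
By \eqref{e:ros} again, $\E\tr S^k\lesssim\#\Gamma\,\lambda^k+n\le2n$. By the
scalar case of \eqref{e:ros}, the bound $|\Phi(x)^\top\Phi_i|\le1$ and
\eqref{e:L4}, the integrand is $\lesssim\lambda^k+1/\log n$.
\end{proof}

\begin{lemma}\label{l:res}
Let $\eta=(\log n)^{-1/4}$ and assume $\#\Gamma\ge2n$. Uniformly in $\omega$,
$\E[e_\omega^*(G_A+\eta I)^{-1}e_\omega]\lesssim n$.
\end{lemma}

\begin{proof}
Let $R=(I+\eta^{-1}\sum_{i<n}\Phi_i\Phi_i^\top)^{-1}$ and
$s(x)=\Phi(x)^\top R\,\Phi(x)$. By translation invariance on the torus,
$\E s(x)$ does not depend on $x$. So
\[
\E s(x)=\E\tr R/\#\Gamma\ge1-n/\#\Gamma\ge1/2 .
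\]
Let $R_i$ be $R$ computed without the site $x_i$. By the Sherman--Morrison
formula, removing $x_i$ changes $s(x)$ by at most
$\eta^{-1}(\Phi(x)^\top R_i\Phi_i)^2$. The Efron--Stein inequality and
\eqref{e:L4} give $\Var s(x)\lesssim\eta^{-2}/\log n=\eta^2$. Hence
$\PP(s(x)<1/4)\lesssim\eta^2$, and
\begin{equation}\label{e:neg}
\E(\eta+s(x_n))^{-2}\lesssim1 .
\end{equation}

Write $G=G_A$. Taking real and imaginary parts, it suffices to bound
$y=n^{-1}\E[\mathbf u^\top(G+\eta I)^{-1}\mathbf u]$, where
$\mathbf u=(u(x_i))_{i\le n}$ and $u$ is a real function with $|u|\le1$. Note
that $y\le1/\eta$ is finite. Let $G_-$ and $\mathbf u_-$ refer to the first
$n-1$ sites, and put $v=\sum_{i<n}[(G_-+\eta I)^{-1}\mathbf u_-]_i\Phi_i$. Block
inversion gives
\[
[(G+\eta I)^{-1}\mathbf u]_n=\frac{u(x_n)-v^\top\Phi_n}{\eta+s(x_n)},\qquad
\|v\|^2\le\mathbf u_-^\top(G_-+\eta I)^{-1}\mathbf u_-
\le\mathbf u^\top(G+\eta I)^{-1}\mathbf u .
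\]
Thus $\E(v^\top\Phi_n)^2=\E\|v\|^2/\#\Gamma\le y$. By exchangeability, the
Cauchy--Schwarz inequality and \eqref{e:neg},
\[
y=\E\Bigl[u(x_n)\frac{u(x_n)-v^\top\Phi_n}{\eta+s(x_n)}\Bigr]\lesssim1+\sqrt y .
\]
Therefore $y\lesssim1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:info}]
(i) Fix the sites. The map $U$ that sends $\alpha$ to the function
$\omega\mapsto e_\omega^*\Sigma^{-1/2}\alpha$ is an isometry from $\mathbb C^n$
into $L^2((2\pi)^{-d}f)$. If $\Sigma'$ is the covariance matrix under $K'$, then
$H=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$ equals $U^*\delta U$. So $\|H\|\le1/2$
and $H^2\preceq U^*\delta^2U$. The divergence given the sites is
\[
\tfrac12\tr(H-\log(I+H))\le\tfrac12\tr H^2\le\tfrac12\tr U^*\delta^2U .
\]
The expectation of the right-hand side is $\frac12\int\delta^2d\mu_n$.

Before proving (ii) and (iii), consider a symmetric set $W\subset\R^d$. The
matrix $\Sigma_W=(2\pi)^{-d}\int_Wfe_\omega e_\omega^*$ satisfies
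$0\preceq\Sigma_W\preceq\Sigma$, and $\mu_n(W)=\E\tr\Sigma^{-1}\Sigma_W$. Let
$A\ge1$ and $z=c_0A^{-2\nu}n\kappa/2$. By \eqref{e:dom}, at most $\mathcal N_A$
eigenvalues of $\Sigma$ are below $z$. In an eigenbasis of $\Sigma$, each of
them contributes at most $1$ to the trace. The others satisfy
$1/\lambda\le2/(\lambda+z)$. Hence
\begin{equation}\label{e:split}
\mu_n(W)\le\E\mathcal N_A
+2(2\pi)^{-d}\int_Wf(\omega)\,\E[e_\omega^*(\Sigma+zI)^{-1}e_\omega]\,d\omega .
\end{equation}

(ii) Let $t\ge1$. By \eqref{e:density}, $\mu_n$ has a bounded density, so
$\mu_n\{\jb\omega\le N/t\}\lesssim n/t$. For $W=\{\jb\omega>tN\}$,
\eqref{e:tail} gives $\int_Wf\lesssim t^{-\nu}n\kappa$. Use \eqref{e:split} with
$A=t^{1/4}$, the first claim of Lemma \ref{l:small}, and
$e_\omega^*(\Sigma+zI)^{-1}e_\omega\le n/z$. This gives
$\mu_n(W)\lesssim n(t^{-1/4}+t^{-\nu/2})$. So $\log(\jb\omega/N)$ has
exponential tails under the probability measure $\mu_n/n$, uniformly in $n$.

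(iii) The set $\{|\omega_j|\le1,\ \jb\omega\le N\}$ has volume
$\lesssim N\log^{d-2}N\asymp n/\log n$, and \eqref{e:density} bounds its mass.
Let $W=\{|\omega_j|\le1,\ \jb\omega>N\}$. By \eqref{e:tail} in dimension $d-1$,
$\int_Wf\lesssim\kappa n/\log n$. In \eqref{e:split}, choose $A$ so that
$z=\eta n\kappa$, with $\eta=(\log n)^{-1/4}$. Then
$A\asymp(\log n)^{1/(8\nu)}$, and Lemma \ref{l:small} with $k\ge\max(3,8\nu)$
gives $\E\mathcal N_A\lesssim n/\log n$.

For the integral, fix a constant $A'$ large enough for Lemma \ref{l:res} to
apply to $G_{A'}$. By \eqref{e:dom}, $\Sigma+zI\succeq c\,n\kappa(G_{A'}+\eta I)$
for a constant $c>0$. Hence
$\E[e_\omega^*(\Sigma+zI)^{-1}e_\omega]\lesssim1/\kappa$, and the integral in
\eqref{e:split} is $\lesssim n/\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
In each case we construct $K'$ in the class, with
$\mathrm{KL}(\PP_{K'}\|\PP_K)\le1/2$, whose parameter differs from that of $K$
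by at least a constant times the stated rate. By Pinsker's inequality the total
variation distance is at most $1/2$, and Le Cam's two-point argument gives the
claim. Below, $c>0$ is a small constant.

\textbf{1) The rate $r_n$.} Replace $f_j$ by
$(1+\epsilon\mathbf 1_{[-1,1]})f_j$, with $\epsilon=cr_n$. Since
$\Lambda_0<\Lambda$, the new kernel is in the class for large $n$, with the same
$c_j$ under $(\mathcal H_2)$. By Proposition \ref{p:info}(i) and (iii), the
divergence is $\lesssim c^2$. The new factor is $k_j'=k_j+\epsilon k^\flat$,
where $k^\flat$ is entire and $k^\flat(0)>0$. So $\sigma^2$ and all the $C_l$
with $l\ne j$ change by an amount of order $\epsilon$. Moreover
\[
\rho_j'-\rho_j=\epsilon\,(k^\flat-k^\flat(0)\rho_j)/k_j'(0).
\]
The function $k^\flat-k^\flat(0)\rho_j$ does not depend on $n$. It does not
vanish identically on $(-1,1)$, because $f_j$ has infinite moments and so
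$\rho_j$ is not $C^\infty$ at the origin. Hence $\|\rho_j'-\rho_j\|_*$ is of
order $\epsilon$.

\textbf{2) The rate $\log n/\sqrt n$.} Let $L=\log N$ and
$\epsilon=c/\sqrt n$. Replace every $f_j(\omega)$ by
$f_j'(\omega)=f_j(\omega)\exp(\epsilon\tau(\log\jb\omega))$, where $\tau$ is one
of two functions on $[0,\infty)$:
\begin{itemize}
\item[(a)] $\tau(u)=\min(u,L)-L/d$. We use it in case (i), and in case (ii) when
$\gamma\le1/2$.
\item[(b)] $\tau(u)=\max(-\beta L,\min(u-L/2,\beta L))$, where $0<\beta<1/2$ and
$\gamma(1/2+\beta)<1/2$. We use it in case (ii) when $d=2$ and $1/2<\gamma<1$.
\end{itemize}
Both functions are $1$-Lipschitz and bounded by $L$, and $-\tau(0)\asymp L$. Both
satisfy
\[
\Bigl|\sum_j\tau(u_j)\Bigr|\le\Bigl|\sum_ju_j-L\Bigr|,\qquad u_1,\dots,u_d\ge0 .
\]
In (a), this is an equality if all $u_j\le L$, and otherwise
$0\le\sum\tau(u_j)\le\sum u_j-L$. In (b), it holds because the formula for
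$\tau$ is $1$-Lipschitz on $\R$ and odd about $L/2$.

Since $\epsilon L\to0$, the relative perturbation $\delta$ of $f$ tends to $0$
uniformly, and $|\delta(\omega)|\le2\epsilon|\log(\jb\omega/N)|$. By Proposition
\ref{p:info}(i) and (ii), the divergence is $\lesssim c^2$. Next,
$0\le\tau(u)-\tau(0)\le u$ and $\int f_j\log\jb\omega\,d\omega\lesssim1$. So
$k_j'(0)=e^{\epsilon\tau(0)}k_j(0)(1+O(\epsilon))$, and $\sigma^2$ changes by an
amount of order $\epsilon L\asymp c\log n/\sqrt n$.

It remains to check that $K'$ is in the class. Assumption $(\mathcal H_1)$ holds
for large $n$ because $\epsilon L\to0$. For $(\mathcal H_2)$, put
$c_j'=c_je^{\epsilon\tau(\infty)}$. For $|\omega|=e^u>1$,
\[
|\omega|^\gamma\bigl||\omega|^pf_j'(\omega)-c_j'\bigr|\le
\Lambda_0e^{\epsilon L}\bigl(1+\epsilon e^{\gamma u}|\tau(\infty)-\tau(u)|\bigr).
\]
The term $\epsilon e^{\gamma u}|\tau(\infty)-\tau(u)|$ is at most
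$\epsilon\sqrt N$ in (a) when $\gamma\le1/2$, and at most
$\epsilon LN^{\gamma(1/2+\beta)}$ in (b). Both bounds tend to $0$. So the
right-hand side is below $\Lambda$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alpert} B.~Alpert. A class of bases in $L^2$ for the sparse
representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 1993.
\bibitem{Anderes} E.~Anderes. On the consistent separation of scale and variance
for Gaussian random fields. \emph{Ann. Statist.} 38, 2010.
\bibitem{ABLN} J.-M.~Aza\"is, F.~Bachoc, A.~Lagnoux and T.~M.~N.~Nguyen.
Semi-parametric estimation of the variogram scale parameter of a Gaussian process
with stationary increments. arXiv:1806.03135.
\bibitem{BR} P.~Bickel and Y.~Ritov. Estimating integrated squared density
derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50,
1988.
\bibitem{Cas1} S.~Castruccio. A general framework for identifiability and
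estimation of microergodic parameters: the Mat\'ern model and beyond.
arXiv:2612.10006.
\bibitem{Cas2} S.~Castruccio. Efficient estimation for Gaussian fields under
infill asymptotics: a unified theory. arXiv:2612.19977.
\bibitem{DTU} D.~D\~ung, V.~Temlyakov and T.~Ullrich. \emph{Hyperbolic Cross
Approximation}. Birkh\"auser, 2018.
\bibitem{HP} P.~Hall and P.~Patil. Properties of nonparametric estimators of
autocovariance for stationary random fields. \emph{Probab. Theory Related
Fields} 99, 1994.
\bibitem{IL} J.~Istas and G.~Lang. Quadratic variations and estimation of the
local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.} 33, 1997.
\bibitem{Krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation.
\emph{Constr. Approx.} 49, 2019.
\bibitem{Lahiri} S.~N.~Lahiri. On inconsistency of estimators based on spatial
data under infill asymptotics. \emph{Sankhy\=a A} 58, 1996.
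\bibitem{Loh05} W.-L.~Loh. Fixed-domain asymptotics for a subclass of
Mat\'ern-type Gaussian random fields. \emph{Ann. Statist.} 33, 2005.
\bibitem{Loh15} W.-L.~Loh. Estimating the smoothness of a Gaussian random field
from irregularly spaced data via higher-order quadratic variations. \emph{Ann.
Statist.} 43, 2015.
\bibitem{LSW} W.-L.~Loh, S.~Sun and J.~Wen. On fixed-domain asymptotics,
parameter estimation and isotropic Gaussian random fields with Mat\'ern
covariance functions. \emph{Ann. Statist.} 49, 2021.
\bibitem{MJCFT} L.~Mackey, M.~Jordan, R.~Chen, B.~Farrell and J.~Tropp. Matrix
concentration inequalities via the method of exchangeable pairs. \emph{Ann.
Probab.} 42, 2014.
\bibitem{QBL} A.~Qaqish, S.~Banerjee and D.~Li. Sharp asymptotic theory of
maximum likelihood estimation for Gaussian processes with an RBF kernel.
arXiv:2610.10080.
\bibitem{SWMW} J.~Sacks, W.~Welch, T.~Mitchell and H.~Wynn. Design and analysis
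of computer experiments. \emph{Statist. Sci.} 4, 1989.
\bibitem{Smolyak} S.~Smolyak. Quadrature and interpolation formulas for tensor
products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
\bibitem{Stein} M.~Stein. \emph{Interpolation of Spatial Data}. Springer, 1999.
\bibitem{Tropp} J.~Tropp. On the conditioning of random subdictionaries.
\emph{Appl. Comput. Harmon. Anal.} 25, 2008.
\bibitem{vdV} A.~van der Vaart. Maximum likelihood estimation under a spatial
sampling scheme. \emph{Ann. Statist.} 24, 1996.
\bibitem{WW} G.~Wasilkowski and H.~Wo\'zniakowski. The power of standard
information for multivariate approximation in the randomized setting.
\emph{Math. Comp.} 76, 2007.
\bibitem{Ying} Z.~Ying. Maximum likelihood estimation of parameters under a
spatial sampling scheme. \emph{Ann. Statist.} 21, 1993.
\bibitem{Zhang} H.~Zhang. Inconsistent estimation and asymptotically equal
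interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99,
2004.
\end{thebibliography}
\end{document}
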